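# Permanence of the Replicator Dynamics Can Be Almost Sure and Generically False

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every sufficiently large number of strategies, we construct an open set of symmetric two-person games in which the replicator dynamics is permanent for Lebesgue almost every game, but is not permanent for a residual set of games. Outside a null and meagre subset of this open set, all interior time averages converge to the interior equilibrium. The dichotomy comes from Diophantine properties of six functions of the payoffs.

*Key words:* replicator dynamics; permanence; time averages; best-reply dynamics; Lotka–Volterra equations; Diophantine approximation

## 1. Presentation

A $K\times K$ payoff matrix $A$ defines on the simplex $\Delta$ the *replicator dynamics* and the *best-reply dynamics*

$$\dot\sigma^k=\sigma^k\big((A\sigma)^k-\sigma A\sigma\big)\quad\text{(RD)},\qquad\qquad \dot\sigma\in \mathrm{BR}(\sigma)-\sigma\quad\text{(BRD)}.$$

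(RD) is *permanent* if one compact subset of $\operatorname{int}\Delta$ eventually contains every interior orbit. This is the standard notion of coexistence. It implies that the time averages $\bar\sigma_t=\frac1t\int_0^t\sigma_s\,ds$ of interior orbits converge to a unique interior equilibrium $\hat\sigma$ (Hofbauer and Sigmund [7, Theorem 13.5.1]).

No characterization of permanence is known in general dimension, but one may hope for a criterion that is exact for generic games. Hofbauer, Sorin and Viossat [8] proved that $\bar\sigma_t$ is, after a change of time, a perturbed solution of (BRD). They then conjectured such a criterion: generically, (RD) is permanent exactly when the global attractor of (BRD) is $\{\hat\sigma\}$.

We show that there is an obstacle to this whole programme. The two usual meanings of "generic" can give opposite answers.

**Theorem 1.1.** *There is $K_0$ such that, for every $K\ge K_0$, some nonempty open set $\mathcal U$ of $K\times K$ payoff matrices has the following properties.*

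*(a) For Lebesgue almost every $A\in\mathcal U$, (RD) is permanent.*

*(b) For $A$ in a residual subset of $\mathcal U$, (RD) is not permanent.*

*(c) For $A\in\mathcal U$ outside a set that is both null and meagre, there is a unique interior equilibrium $\hat\sigma$. Each interior forward orbit of (RD) is bounded away from the boundary and satisfies $\bar\sigma_t=\hat\sigma+O(1/t)$.*

*(d) For every $A\in\mathcal U$, (BRD) has a nonconstant periodic solution.*

Thus the equivalence conjectured in [8] holds on a residual subset of $\mathcal U$ and fails almost everywhere in $\mathcal U$. More importantly, for $K\ge K_0$ no open, $G_\delta$ or semialgebraic condition characterizes permanence generically in both senses. Also, a set of permanent games of positive measure cannot be approximated by robustly permanent ones. These consequences are derived in §6.

Criteria for robust permanence were given by Schreiber [12], Garay and Hofbauer [3], and Hofbauer and Schreiber [6]. The work closest to ours is Hofbauer and Schreiber [5]. Within the infinite-dimensional space of ecological vector fields, they found an open set in which permanent systems and systems with a boundary attractor are both dense. Their construction uses chaotic dynamics on the boundary. Here only the payoff matrix may vary, and the averaging property ties the invasion rates on a face to those of its equilibrium. A different mechanism is needed.

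The mechanism is arithmetic. Near the boundary, orbits of our system follow a heteroclinic network in *rounds*. A round multiplies the logarithmic distance to the boundary by about $g_0<1$ or $g_1>1$. Expanding rounds are available only while all rounds keep time with a limit cycle; after one failure, the orbit only contracts. Keeping time forever, arbitrarily close to the boundary, requires near-resonances $g_0^ig_1^j\approx1$. These are topologically common and metrically rare.

The analysis of one round is in the spirit of Gaunersdorfer and Hofbauer [4]. The arithmetic problem is related to those of Pisot [11] and Mahler [9] on geometric progressions modulo one. Andrade et al. [1] showed that (RD) can approximate arbitrary flows. We need a different approximation device, given in §2, because all interior orbits of all nearby games must be controlled.

## 2. Lotka–Volterra systems and modulation

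### 2.1. Lotka–Volterra form

Number the strategies $0,\dots,K-1$ and put $x_i=\sigma^i/\sigma^0$. After a change of time, (RD) becomes

$$\dot x_i=x_i\big(r_i+(Mx)_i\big),\qquad r_i=A_{i0}-A_{00},\quad M_{ij}=A_{ij}-A_{0j}\qquad\text{(LV)};$$

see [7, §7.5]. The map $A\mapsto p=(r,M)$ is linear and onto. Compact subsets of $\operatorname{int}\Delta$ correspond to compact subsets of the open orthant. We may therefore work with (LV).

Call a family of affine growth rates $f_i$ *ordered* if the coefficient of $x_j$ in $f_i$ is negative for $j=i$ and nonpositive for $j>i$.

If $p$ is ordered, all systems near $p$ have a common bounded absorbing set. Indeed, $M$ is entrywise at most its lower triangular part, so some positive diagonal matrix $\Lambda$ satisfies $\langle x,\Lambda Mx\rangle\le-|x|^2$ for $x\ge0$. Hence $\sum_i\Lambda_{ii}x_i$ decreases when it is large, and this survives small changes of $p$.

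### 2.2. Modulated systems

A *modulated system* consists of ordered affine functions $f_i$ and smooth functions $\Phi_i(x_1,\dots,x_{i-1})$. Its equations are

$$x_i=\xi_i\,e^{\Phi_i(x)},\qquad \dot\xi_i=\xi_i f_i(x).\tag{1}$$

This is a smooth differential equation for $\xi$. An *$\varepsilon$-solution* is a positive curve $(x,\xi)$ such that

$$|\log(x_i/\xi_i)-\Phi_i(x)|\le\varepsilon,\qquad|\dot\xi_i/\xi_i-f_i(x)|\le\varepsilon,$$

and $x_i=\xi_i$ whenever $\Phi_i\equiv0$.

**Proposition 2.1.** *Given (1) and $\varepsilon>0$, there are an ordered system (LV) with parameter $p^*$, in the species $x_i$ and auxiliary species $y_{ij}$, functions $\xi_i=x_i\prod_jy_{ij}^{-\mu_{ij}}$, and a compact set $\mathcal K$ on which all $y_{ij}>0$, with the following properties.*

*(i) Under $p^*$, the identity $\dot\xi_i=\xi_if_i(x)$ holds exactly.*

*(ii) Every positive curve on $[0,\infty)$ whose per-capita growth rates are uniformly close enough to those of $p^*$ enters $\mathcal K$. Once there, it stays there and is an $\varepsilon$-solution. The same holds for the positive orbits of every $p$ near $p^*$.*

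*(iii) The map $\xi$ on $\mathcal K$ has a continuous section over any bounded box prescribed in advance.*

*(iv) Prescribe also finitely many hyperbolic periodic orbits of (1), each the maximal invariant set in a compact neighborhood $\mathcal N$ relative to the closed orthant. For $p$ near $p^*$, the maximal invariant set in $\mathcal K\cap\{\xi\in\mathcal N\}$ is a hyperbolic periodic orbit that continues the prescribed one. It depends smoothly on $p$, and it is attracting if the prescribed orbit is.*

**Proof.** On a box, the functions $\log\ell$, with $\ell$ affine and positive, span a dense subspace of $C^1$. To see this, differentiate $\log(1+s\langle v,x\rangle)$ repeatedly at $s=0$: this gives all powers of linear forms, hence all polynomials.

Proceed by induction on $i$. Suppose that eventual upper bounds for $x_1,\dots,x_{i-1}$ are known. On the box they define, approximate $\Phi_i$ in $C^1$ by $\sum_j\mu_{ij}\log\ell_{ij}(x_1,\dots,x_{i-1})$, using the empty sum if $\Phi_i\equiv0$. Set

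$$\frac{\dot y_{ij}}{y_{ij}}=k\big(\ell_{ij}(x)-y_{ij}\big),\qquad \frac{\dot x_i}{x_i}=f_i(x)+k\sum_j\mu_{ij}\big(\ell_{ij}(x)-y_{ij}\big),$$

where $k\ge1$ will be large. This gives (i). The system is ordered if the $y_{ij}$ are placed just before $x_i$.

Allow small errors in all these rates. Each $y_{ij}$ is eventually trapped in $[\frac12\min\ell_{ij},\,2\max\ell_{ij}]$, so $x_i/\xi_i$ is bounded above and below. Since $f_i\le C-x_i/C$, the variable $\xi_i$ is eventually trapped below any sufficiently large constant. This bounds $x_i$ independently of $k$ and continues the induction.

Now all densities are bounded. If $x_1,\dots,x_{i-1}$ have derivatives bounded independently of $k$, then $y_{ij}-\ell_{ij}(x)$ is eventually trapped in an interval $[-C/k,C/k]$. This in turn bounds $\dot x_i$, so a second induction gives such intervals for all $i,j$.

Let $\mathcal K$ be defined by all these trapping inequalities. For large $k$ we obtain (ii); for orbits of nearby $p$, we also use the absorbing set of §2.1. The equations $y=\ell(x)$ define the section in (iii).

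In the variables $(\xi,y)$ the system is slow–fast. On $y=\ell(x)$, the fast linearization is triangular with negative diagonal. By Fenichel [2], a compact piece of such a manifold persists for large $k$ as a locally invariant attracting manifold. It contains all complete orbits that stay near it, and the vector field on it converges in $C^1$ to the reduced one. The reduced field is $C^1$-close to (1). So (iv) follows from the persistence and local maximality of hyperbolic periodic orbits, and the upper semicontinuity of maximal invariant sets. □

### 2.3. Resonators

A *resonator* has four species $Z_1,Z_2,V_1,V_2$, in this order. Write $Z=(Z_1-1)+\mathrm i(Z_2-1)$, and define $V$ likewise. Given $\lambda,\Omega,\delta>0$, put

$$f_{Z_1}+\mathrm if_{Z_2}=(\mathrm i\Omega-\lambda)Z-V,\qquad f_{V_j}=1-V_j,\qquad \Phi_{V_1}+\mathrm i\Phi_{V_2}=-\delta G.$$

The $Z_j$ are not modulated. The *input* $G$ is a bounded smooth complex function of $z=Z/\delta$, and possibly of other species that precede $V_1$. Let $m=(\log\xi_{V_1}+\mathrm i\log\xi_{V_2})/\delta$.

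Take $\delta$ small and $\varepsilon\ll\delta$. Along an $\varepsilon$-solution, both components of $m$ are eventually trapped below $\sup|G|+1$ in modulus. Then $V=O(\delta)$, and

$$\frac d{dt}\sum_j(Z_j-1-\log Z_j)=-\lambda|Z|^2+O(\delta)|Z|.$$

Hence $(z,m)$ is eventually trapped in a compact region $\mathcal B$. It can be chosen to contain any given bounded set, with a bound independent of $\Omega$ and $\delta$. In $\mathcal B$ the four densities are close to $1$, and

$$\dot z=(\mathrm i\Omega-\lambda)z+G-m,\qquad\dot m=G-m,\tag{2}$$

up to errors $O(\delta)+O(\varepsilon/\delta)$, for fixed $\Omega$. For exact solutions the error is $O(\delta)$ in $C^1$.

**Proposition 2.2.** *For every $P>0$ there is an ordered system (LV), the* clock, *with an attracting hyperbolic periodic orbit of period $2P$. For small $\varepsilon$, all its $\varepsilon$-solutions eventually stay in one compact subset of the open orthant.*

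**Proof.** Take $\lambda=1$ and $G=z\chi(|z|)$, where $\chi$ has compact support in $(0,\infty)$, $\chi(1)=1$ and $\chi'(1)<0$. With $z=Re^{\mathrm i\phi}$ and $m=\tilde me^{\mathrm i\phi}$, system (2) reads

$$\dot R=R(\chi(R)-1)-\operatorname{Re}\tilde m,\qquad \dot{\tilde m}=R\chi(R)-(1+\mathrm i\dot\phi)\tilde m,\qquad\dot\phi=\Omega-\operatorname{Im}\tilde m/R.$$

For large $\Omega$, the equations for $(R,\tilde m)$ have a rest point $(1,0)+O(1/\Omega)$. Its eigenvalues are $\chi'(1)$ and $-1\pm\mathrm i\Omega$, up to $O(1/\Omega)$. This gives an attracting hyperbolic periodic orbit, which persists for small $\delta$. Apply Proposition 2.1 and rescale time. □

On the basin of this orbit, the asymptotic phase is a smooth function $\theta$, with values in $\mathbb R/2P\mathbb Z$, such that $\dot\theta=1$. Fix a cutoff $\chi_0$ that has compact support in the basin and equals $1$ near the orbit.

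For small $\varepsilon$, an $\varepsilon$-solution that meets the support of $\chi_0$ is eventually trapped in a neighborhood of the orbit where $\chi_0=1$ and $\dot\theta=1+O(\varepsilon)$. We then say that the clock is *running*.

## 3. The system

We build a modulated system from a clock, a *core* of six species, and a resonator called the *monitor*. Statements in this section concern $\varepsilon$-solutions with $\varepsilon$ small.

### 3.1. The core

The core consists of a *cycle* $x_1,x_2,x_3$ and a *switch* $a,b,c$, with growth rates

$$f_i=1-x_i-2x_{i+1}\quad(i\bmod3),$$

$$f_a=40+\rho-a-2b-3c,\qquad f_b=J(20-a-b),\qquad f_c=J(a-1-c).$$

Here $\rho=5-\frac{11}2(x_1+x_2)$ and $J$ is large. The cycle is the neutral case of the system of May and Leonard [10].

Only $x_3$ and $c$ are modulated. Fix a smooth $\psi\ge0$ with support in $(\frac13,\frac23)$ and integral $1$. Until §3.3 we assume only the following:

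- $|\Phi_{x_3}|$ is at most a small absolute constant;
- $0\le\Phi_c\le H\psi(x_1)$, for a constant $H$;
- both modulations vanish unless $\frac13<x_1<\frac23$ and $x_2<0.1$.

The sum $s=\xi_1+\xi_2+\xi_3$ satisfies $\dot s=s(1-s)$ up to a small error. So every solution is eventually trapped in the region

$$|s-1|\le0.01,\qquad a\le46,\qquad b\le21,\qquad\xi_c\le46,$$

where $-0.6\le\rho\le5$. We work in this region.

While $\min_ix_i\le0.002$, the cycle follows the boundary of its triangle. Near vertex $i$, the species $x_{i+1}$ grows at a rate close to $1$ and $x_{i-1}$ decays at a rate close to $1$. Each edge is then crossed in bounded time. A *passage* is a time on the edge $3\to1$ at which $x_1=\frac14$. The *depth* is $D=-\log(\xi_1\xi_2\xi_3)$, and

$$\dot D=3(x_1+x_2+x_3-1)+O(\varepsilon).\tag{3}$$

**Proposition 3.1.** *Let $J$ be large, and consider a time interval on which $\Phi_c=0$.*

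*(i) The inequalities*

$$b\le(20-a)_++0.01,\qquad \xi_c\le(a-1)_++0.01\tag{4}$$

*hold after a bounded time, and persist once they hold. Under (4), we have $f_a\ge\rho-0.06$ when $a\le1.1$, and the inequality $a\ge1.1$ persists.*

*(ii) Suppose that (4) holds and $a\ge1.1$. After a time bounded in terms of lower bounds on the initial $b$ and $c$, the switch is* tracking, *and it remains so:*

$$|b-20+a|\le0.01,\qquad|\xi_c-a+1|\le0.01,\qquad1.15\le a\le4.05.$$

*While it is tracking, $|f_a-(\rho+3-2a)|\le0.06$.*

**Proof.** The derivative $\dot a$ is bounded independently of $J$. Whenever an inequality in (4) fails, the species concerned decreases at a speed of order at least $J$. This gives (4).

For $a\le1.1$, (4) implies $f_a\ge\rho+a-3(a-1)_+-0.06$. This is at least $\rho-0.06$, and it is positive at $a=1.1$.

When $a\ge1.1$, the variable $\xi_c$ rises exponentially to $a-1.01$ and stays above it. Then $f_a\le48.1-4a$, so $a$ falls below $13$. Next, $b$ rises to $19.99-a$ and stays above it. The estimate on $f_a$, and then the bounds on $a$, follow. □

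For constant $\rho\in\{-\frac12,5\}$, exact tracking solutions converge to a hyperbolic sink. This follows from Fenichel's theorem, since the reduced equation is $\dot a=a(\rho+3-2a)$. We now fix $J$. The switch is *ready* if (4) holds and $\min(a,b,c)\ge1.2$.

### 3.2. Rounds

A *round* leads from one passage to the next through one of the two sequences of *stages* below. Each stage is associated with a hyperbolic rest point of the core, which is a sink within its face. The stage ends when the entering species reaches $\frac14$ (for the cycle) or $0.03$ (for the switch).

| Type $w$ | Vertex of the cycle | $(a,b,c)$ | Rates of absent switch species | Entering species | Duration$/D$ |
|---|---|---|---|---|---|
| 0 | 1 | $(5/4,75/4,1/4)$ | | $x_2$ | $1$ |
| 0 | 2 | $(5/4,75/4,1/4)$ | | $x_3$ | $1$ |
| 0 | 3 | $(4,16,3)$ | | $x_1$ | $1$ |
| 1 | 1 | $(0,20,0)$ | $f_a=-1/2,\ f_c=-J$ | $x_2$ | $1$ |
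| 1 | 2 | $(0,20,0)$ | $f_a=-1/2,\ f_c=-J$ | $x_3$ | $1$ |
| 1 | 3 | $(0,20,0)$ | $f_a=5,\ f_c=-J$ | $a$ | $1/5$ |
| 1 | 3 | $(45,0,0)$ | $f_b=-25J,\ f_c=44J$ | $c$ | $1/20$ |
| 1 | 3 | $(12,0,11)$ | $f_b=8J$ | $b$ | $5/32$ |
| 1 | 3 | $(4,16,3)$ | | $x_1$ | $19/32$ |

The last column is obtained by starting with $\log x_2=-D$ and all other logarithms zero, and moving each logarithm at its rate at the current rest point. The *checkpoints* of a round are its two passages and, in type 1, the entries of $a$, $c$ and $b$.

Around each rest point fix a small neighborhood in which it is the only invariant set of the core.

**Proposition 3.2.** *There are constants $H,C,T_1,D_0$ with the following property. Suppose that at a passage $D\ge D_0$ and the switch is ready. Suppose also that $\Phi_c=wH\psi(x_1)$ on the rest of that edge, with $w\in\{0,1\}$. Then a round of type $w$ follows, and:*

*(i) In each stage, the core lies in the chosen neighborhood except within time $T_1$ of the ends.*

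*(ii) The integral of an absent species over a stage is at most $C$. At the ends of a stage, $|\log\xi|\le C$ for every core species present in either adjacent stage. At the passages, these are all core species except $x_2$.*

*(iii) Throughout the round, $\min_ix_i\le0.0005$. None of $a,b,c$ lies in $[0.01,0.1]$, except within time $T_1$ of a checkpoint.*

*(iv) Around the final passage, while $0.2\le x_1\le0.3$, the switch is tracking and $\min(a,b,c)\ge2$.*

**Proof.** We first check the transitions of the switch. In type 0 it is tracking after a bounded time, by Proposition 3.1.

In type 1, let $I$ be the integral of $c$ while $\frac13\le x_1\le\frac23$. During this time $\log\xi_c\ge-C'-JI$, with $C'$ independent of $H$. Since $\psi\ge1$ on a time interval of length bounded below,

$$I\ge e^{H-C''-JI}.$$

Thus $I\to\infty$ as $H\to\infty$. At the end of this pulse, $\log a\le C'-3I$ and $\log c\le C'-JI$, while $b$ is bounded below independently of $H$. For large $H$, the species $a$ and $c$ therefore remain tiny until $\rho$ is close to $-\frac12$ and $b$ is close to $20$. The switch then approaches $(0,20,0)$. Fix such an $H$.

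The later transitions of the switch take place at $\rho=5$.

- On the face $c=0$, (4) gives $f_a\ge45-a-2(20-a)_+-0.02$. So $a$ rises above $44$, and the limit is $(45,0,0)$.
- On the face $b=0$, we have a predator–prey system with self-limitation. Its positive orbits converge to $(12,0,11)$.
- After the entry of $b$, Proposition 3.1 gives the limit $(4,16,3)$.

Hence each transition reaches any prescribed neighborhood of the next rest point in bounded time, provided that the species not involved are small enough. Stability within the face then keeps the core there until an absent species becomes appreciable. Meanwhile the logarithms of the absent species move at the tabulated rates, up to an arbitrarily small error.

In the table all durations are positive, and only one absent logarithm reaches zero at the end of each stage. For large $D$, induction over the stages therefore gives the stated order of entries, together with (i) and (iii). Absent species vary exponentially at rates bounded away from zero, which gives (ii).

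Finally, $a$ is close to $4$ in the last stage, and $\rho\ge3.3$ until $x_1=0.3$. Tracking then gives $a\ge3.1$, $b\ge15$ and $c\ge2$. □

### 3.3. Pulses and monitor

Order the species as follows: the clock, $Z_1,Z_2$, $x_1,x_2,x_3,a,b,c$, $V_1,V_2$. Here $Z_j,V_j$ form a new resonator, the monitor, with $\Omega\in(\pi/P)\mathbb N$. Put

$$u+\mathrm iv=e^{-\mathrm i\Omega\theta}(z+\mathrm im/\Omega).$$

In the definitions of the modulations below, $u$ and $v$ are to be read as the real and imaginary parts of $e^{-\mathrm i\Omega\theta}z$. This changes them by $O(1/\Omega)$, and ensures that each modulation depends only on earlier species.

Write $\|\cdot\|$ for the distance to $\mathbb Z$. Choose smooth functions with values in $[0,1]$ as follows.

| Function | Equal to 1 if | Equal to 0 if |
|---|---|---|
| $\gamma_0$ | $x_2\le0.05$ and $u\le2$ | $x_2\ge0.1$ or $u\ge3$ |
| $\gamma_1$ | $\theta$ is within $P/4$ of $P$ | $\theta$ is within $P/4$ of $0$ |
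| $\zeta_1$ | $x_1\in[0.23,0.27]$ and $x_2\le0.05$ | $x_1\notin(0.2,0.3)$ or $x_2\ge0.1$ |
| $\zeta_2$ | one of $a,b,c$ is in $[0.02,0.04]$ | none of them is in $(0.01,0.1)$ |
| $\kappa_0$ | $\min_{i\le3}x_i\ge0.001$ | $\min_{i\le3}x_i\le0.0005$ |
| $\kappa_1$ | $\min(a,b,c)\le1.5$ or $x_2\ge e^{-D_*-1}$ | $\min(a,b,c)\ge2$ and $x_2\le e^{-D_*-2}$ |
| $\kappa_2$ | $\Vert\theta/P\Vert\ge0.02$ or $v\le-2$ | $\Vert\theta/P\Vert\le0.01$ and $v\ge-1$ |

The *gate* is $\gamma=\chi_0\gamma_0$. The *alarm* is $\kappa=\kappa_0+\zeta_1\kappa_1+(\zeta_1+\zeta_2)\kappa_2$.

Let $h_0$ be a small absolute constant. Let $h$ be smooth and $P$-periodic, with $|h|\le2h_0$ and $h(t)=t$ for $|t|\le h_0$. Define

$$\Phi_c=\gamma\gamma_1H\psi(x_1),\qquad\Phi_{x_3}=\gamma\log\!\big(1+(e^{h(\vartheta)}-1)\psi(x_1)\big),\qquad\vartheta=\theta-\log\frac{3x_1}{1-x_1}.$$

The first pulse selects the type of a round. The second corrects the depth slightly, according to the phase.

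Let $F$ be smooth, odd and nondecreasing, with $F(u)=2u$ on $[-3,3]$ and $F(u)=7$ for $u\ge4$. The input of the monitor is

$$G=\chi_0\,e^{\mathrm i\Omega\theta}\big[\lambda(1+\tfrac{\mathrm i}2)F(u)+L\kappa\big].$$

When the clock is running and $(z,m)\in\mathcal B$, differentiating $u+\mathrm iv$ and using (2) gives

$$\dot u=\lambda(F(u)-u)+L\kappa+o(1),\qquad\dot v=\lambda(\tfrac12F(u)-v)+o(1).\tag{5}$$

The errors are arbitrarily small if $\Omega$ is large, then $\delta$ is small, and then $\varepsilon$ is small. In particular, eventually $u\ge-8$ and $|v|\le4$.

The constants are chosen in this order:

1. The constants $h_0,J,H,C,T_1,D_0$ of the core, with $T_1\ge1$, and the constant $C_0$ of Proposition 4.1, which depends only on them.
2. The rate $\lambda=1/(100T_1)$, and $P$ large compared with $T_1$ and $C_0$.
3. A large $D_*\ge\max(D_0,P)$, and then a large $L$.
4. The constants $\Omega$, $\delta$ and $\varepsilon$, one after the other.

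To increase the number of species, one may add independent logistic equations.

**Proposition 3.3.** *Every $\varepsilon$-solution satisfies one of the following alternatives.*

*(A) Eventually $\gamma=0$ at all times.*

*(B) Eventually the clock is running and the solution consists of consecutive rounds as in Proposition 3.2, with initial depths at least $D_*$. At every checkpoint $\|\theta/P\|\le0.03$. The type of a round is the parity of the integer nearest to $\theta/P$ at its start. Moreover, $|u|\le1$ except within a fixed time $T_2$ of the ends of stages.*

**Proof.** If the clock never runs, then $\chi_0=0$ and (A) holds. So assume that it is running, that $(z,m)\in\mathcal B$, and that $u\ge-8$ and $|v|\le4$. If $u$ is ever at least $1$, then (5) drives it above $4$ for good, and (A) holds again. Assume therefore that $u<1$ forever.

Given $\tau_0>0$, the inequality $\kappa\ge1$ cannot then hold for a time $\tau_0$, provided that $L$ is large. The tested quantities change at bounded rates, up to small errors; for $x_2$ we use its logarithm. With $\tau_0$ small, we obtain the following conclusions.

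- At all times $\min_ix_i\le0.002$. Hence there are infinitely many passages.
- At each passage, $x_2\le e^{-D_*}$ and $\min(a,b,c)\ge1.2$.
- At each passage, and at each checkpoint of a round, $\|\theta/P\|\le0.03$ and $v>-2.5$.

Before a passage, $x_2$ has been tiny for a time of order $D_*$. During that time $x_1\le\frac14$, so $\Phi_c=0$. Thus (4) holds and the switch is ready. During the next pulse $\gamma=1$, and $\gamma_1$ is constantly $0$ or $1$ because $P$ is large. Proposition 3.2 applies and gives a round of the stated type.

In these rounds, $\kappa$ vanishes except within time $T_1$ of a checkpoint. Suppose that $u\le-1$ at a time more than $T_2$ from both ends of a stage. If $T_2$ is large in terms of $\lambda$ and $T_1$, then (5) gives $v\le-3$ at time $T_1$ before the next checkpoint. Since $|\dot v|\le8\lambda$, we get $v<-2.5$ at that checkpoint, a contradiction. □

### 3.4. Realization

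For each stage, (1) has a periodic orbit on which the clock is on its cycle, the core is at its rest point, and $z=m=0$. Let $\mathcal N$ be the compact neighborhood on which the clock is running, the core is in its chosen neighborhood, $(z,m)\in\mathcal B$ and $|u|\le1$.

In $\mathcal N$ the pulses and the alarm vanish, so the core decouples. The monitor satisfies

$$\dot u=\lambda u,\qquad\dot v=\lambda(u-v),\qquad\dot m=-m+\lambda(2+\mathrm i)e^{\mathrm i\Omega\theta}u,$$

up to terms that vanish at $(u,v,m)=0$ and have small derivatives in these variables. This triangular system has an exponential dichotomy, uniformly in $\Omega$. Hence the periodic orbit is hyperbolic and is the maximal invariant set in $\mathcal N$.

Apply Proposition 2.1 with these orbits. From now on we consider positive orbits of (LV) for $p$ near the resulting $p^*$. They are eventually $\varepsilon$-solutions. All species outside the core then eventually stay between fixed positive bounds, and we count them as present in every stage.

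## 4. Time averages over a round

An error $\varepsilon$ in the growth rates could shift a checkpoint by a time of order $\varepsilon D$. We need errors that are bounded independently of $D$. The averaging property of (LV) provides them.

### 4.1. Durations

For a round as in Proposition 3.2, let $\Delta t_l$ be the duration of stage $l$. Let $D$ and $D^+$ be the initial and final depths.

**Proposition 4.1.** *There are smooth functions $\tau_l^w(p)$ and $g_w(p)$, and a constant $C_0$ depending only on the constants of the core, such that for $p$ close enough to $p^*$ every round of type $w$ satisfies*

$$|\Delta t_l-\tau^w_l(p)D|\le C_0,\qquad|D^+-g_w(p)D|\le C_0.\tag{6}$$

*The numbers $\tau^w_l(p^*)$ are the tabulated durations, and $g_w(p^*)=1$.*

*Suppose in addition that the clock is running, that $\gamma=1$ during the pulse, and that $s=1+O(\varepsilon)$ at the initial passage $t_0$. With $h=h(\theta(t_0))$,*

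$$D^+=g_w(p)D+3h+o(1),\qquad\sum_l\Delta t_l=\sum_l\tau_l^w(p)D+8h+o(1).\tag{7}$$

*These errors are arbitrarily small, uniformly in all large $D$, if $\varepsilon$ is small and then $p$ is close to $p^*$.*

**Proof.** Let $S$ be the set of species present in a stage. We claim that $M_{SS}$ is invertible at $p^*$. Subtracting multiples of the auxiliary rows replaces the row of $x_i$ by $f_i$. The matrix then becomes block triangular. Its blocks are the negative diagonal block of the $y_{ij}$, the monitor, the clock, and the blocks of the core. The resonator and core blocks are invertible by inspection, and the clock reduces to a resonator in the same way. This proves the claim, and also shows that $M$ is invertible.

Let $I=\int x\,dt$ over the stage. Then, exactly,

$$\Delta\log x=r\,\Delta t+MI.\tag{8}$$

Put $\bar x_S=-M_{SS}^{-1}r_S$, extended by zero outside $S$. Eliminating $I_S$ gives, for $j\notin S$,

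$$\Delta\log x_j=(r+M\bar x_S)_j\,\Delta t+\text{a linear function of }(\Delta\log x_S,\ I_{S^c}).$$

Let $\mathbf B$ list the integrals of absent species over all stages, and the logarithms, at the ends of each stage, of all species present in an adjacent stage. By Proposition 3.2, $\mathbf B$ is bounded uniformly in $D$ and $p$. At each passage, $\log x_2$ is the only logarithm not listed.

The entering species has a positive invasion rate, so its equation determines the duration of the stage. Solving stage by stage gives

$$\Delta t_l=\tau_l^w(p)D+\mathcal L_l(p)\mathbf B,\qquad D^+=g_w(p)D+\mathcal L(p)\mathbf B,$$

where $\mathcal L_l$ and $\mathcal L$ are linear forms and all coefficients are smooth in $p$. Replacing $p$ by $p^*$ in these linear forms costs $O(|p-p^*|)$, uniformly in $D$.

At $p^*$, by Proposition 2.1(i), the equations for the core in the variables $\log\xi$ form a closed subsystem of (8). Thus $\mathcal L_l(p^*)\mathbf B$ and $\mathcal L(p^*)\mathbf B$ involve only the coefficients of the core and the data in Proposition 3.2(ii). This proves (6).

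For the total duration and for $D^+$, only the data of the cycle are involved. As $D\to\infty$ and $\varepsilon\to0$, these converge to their values along the three edges. For the integrals, this follows by dominated convergence from the exponential tails. It remains to compute on the edges.

On $x_2=0$ we have $\dot x_1=x_1(1-x_1)$, so $\vartheta$ is constant and equal to $\theta(t_0)$. The function $Q=x_1(1-x_1)/\xi_3$ satisfies

$$\dot Q/Q=x_3,\qquad dQ/dx_1=1+(e^h-1)\psi(x_1),\qquad Q(t_0)=\tfrac14.$$

Hence $Q\to e^h$, and

$$\int_{t_0}^\infty x_3\,dt=h+\log4,\qquad\int_{t_0}^\infty(1-x_1)\,dt=\log4.$$

On the other two edges the densities sum to $1$. Summing the three equations of the cycle, as in (3), gives the correction $3h$ to the depth.

During the first stage, $\log x_2$ rises from $-D+\log\frac{16}3$ to $-\log4$, and $\int x_2\,dt=\log\frac43$. Since $f_2=1-x_2-2x_3$, the duration is $D+2h$. The same computation without a pulse gives $D+3h$ at each of the other two vertices. The total correction is $8h$. □

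### 4.2. Phases

Let $\Gamma_l^w(p)$ be the periodic orbit of §3.4 for stage $l$ of type $w$. Let $\omega_l^w(p)$ be $2P$ divided by its period. This function is smooth, and $\omega_l^w(p^*)=1$.

**Proposition 4.2.** *Fix $T$. Suppose that on a time interval of length $\tau$ the clock is running, and the orbit lies in the set $\mathcal N$ of one stage except within time $T$ of the ends. Then $\theta$ advances by $\omega_l^w(p)\tau+O(|p-p^*|)$, uniformly in $\tau$.*

**Proof.** The orbit $\Gamma_l^w(p)$ is the maximal invariant set. By compactness, the segment lies in any prescribed neighborhood of it, except for a bounded time at each end. By hyperbolicity, at time $t\in[0,\tau]$ the segment is within $C'(e^{-t/C'}+e^{-(\tau-t)/C'})$ of some solution on $\Gamma_l^w(p)$. The constant is uniform for $p$ near $p^*$.

At $p^*$ the clock is autonomous. Hence $\dot\theta-1$, as a function of the state, is $O(|p-p^*|)$ in $C^1$. Its integrals along the two solutions therefore differ by $O(|p-p^*|)$. Along the periodic one, the integral is $(\omega_l^w(p)-1)\tau+O(|p-p^*|)$. □

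Define

$$\beta_w=\sum_l\omega_l^w\tau_l^w,\qquad\alpha_j=\sum_{l\le j+2}\omega_l^1\tau_l^1\quad(j=1,2,3).$$

Suppose that Proposition 4.2 applies to each stage of a round. Then the phase advances by $\beta_wD$ over the round. In type 1, it advances by $\alpha_1D$, $\alpha_2D$ and $\alpha_3D$ up to the entries of $a$, $c$ and $b$. Each of these statements holds with an error of at most $7C_0+1$.

### 4.3. Parameters

Put $q_0=\beta_0/\beta_1$ and $q_j=\alpha_j/\beta_1$ for $j=1,2,3$.

**Proposition 4.3.** *The map $\Psi=(g_0,g_1,q_0,q_1,q_2,q_3)$ is a submersion at $p^*$.*

**Proof.** We add affine functions of the core densities to the growth rates of the core. The clock remains autonomous, so all $\omega_l^w$ remain equal to $1$. The value of $\Psi$ is then computed from the rest points of the core.

Adding $\nu x_{i+1}$ to each $f_i$ gives $g_0=(1-\nu)^3$.

Adding $\nu_1f_a$ to $f_1$ and $\nu_3f_a$ to $f_3$ does not affect type 0, where $f_a$ vanishes at all rest points. In type 1 with $D=1$, the integrals of $f_a$ at the three vertices are $-\frac12,-\frac12,1$. To first order, the durations at the vertices become

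$$1,\qquad1-\nu_1+\nu_3,\qquad1-\tfrac32\nu_1+\nu_3,$$

and

$$g_1=1-\tfrac32\nu_1+3\nu_3,\qquad\beta_1=3-\tfrac52\nu_1+2\nu_3.$$

The Jacobian determinant is $\frac92$. So $(g_0,g_1,q_0)$ has rank three.

Finally, add a multiple of $x_1$ to $f_a$, a multiple of $x_1$ to $f_c$, or a multiple of $c$ to $f_b$. None of these changes $g_w$ or $\beta_w$. The first has a nonzero first-order effect on $\alpha_1$. The second fixes $\alpha_1$ and moves $\alpha_2$. The third fixes $\alpha_1,\alpha_2$ and moves $\alpha_3$. □

Choose an open set $\mathcal V$ of parameters, as close to $p^*$ as the estimates above and in §6 require, that $\Psi$ maps submersively onto an open box $\mathcal Q$. We choose it so that on $\mathcal Q$

$$0.99<g_0<1<g_1<1.01,\qquad|q_0-1|<0.01,\qquad0<q_1,q_2,q_3<1.$$

Preimages under $\Psi$ of null, meagre or dense subsets of $\mathcal Q$ are respectively null, meagre or dense in $\mathcal V$.

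## 5. An arithmetic problem

For a point of $\mathcal Q$, a *run* is an infinite sequence of states $(N_n,w_n)\in\{1,2,\dots\}\times\{0,1\}$ such that

$$w_{n+1}\equiv w_n+N_n\pmod2,\qquad\big|N_{n+1}-g_{w_n}q_0^{\,w_n-w_{n+1}}N_n\big|\le\tfrac14,\tag{9}$$

$$\|q_jN_n\|\le\tfrac16\quad(j=1,2,3)\qquad\text{whenever }w_n=1.\tag{10}$$

**Proposition 5.1.** *For almost every point of $\mathcal Q$ there is $N^*$ such that all runs satisfy $\limsup N_n\le N^*$. The points that admit an unbounded run form a null and meagre set.*

**Proof.** Let $E$ be a finite nonempty set of positive integers. If $\|qN\|\le\frac16$ for all $N\in E$, then $\sum_{N\in E}\cos2\pi qN\ge|E|/2$. The square of this sum has integral $|E|/2$ over $[0,1]$. Hence

$$\operatorname{Leb}\{q\in[0,1]:\|qN\|\le\tfrac16\text{ for all }N\in E\}\le2/|E|.\tag{11}$$

For almost every $(g_0,g_1,q_0)$ there is $c_1>0$ such that

$$|i\log g_0+j\log g_1|\ge c_1(i+j)^{-3/2}\tag{12}$$

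for all integers $i,j\ge0$ that are not both zero. Fix such a triple. By (9), each state has at most one successor. So there are countably many sequences satisfying (9), and they do not depend on $(q_1,q_2,q_3)$.

An unbounded sequence has pairwise distinct states. Infinitely many of them have $w_n=1$, since otherwise $N_n$ would eventually be nonincreasing. By (11), the sequence satisfies (10) only for a null set of $(q_1,q_2,q_3)$.

A bounded sequence ends in a periodic orbit. Consider a periodic orbit with smallest value $N$, having $i$ states of type 0 and $j$ of type 1. Take logarithms in (9) and sum over one period. The powers of $q_0$ cancel, and

$$|i\log g_0+j\log g_1|\le(i+j)/N.$$

By (12), $i+j\ge(c_1N)^{2/5}$. For large $N$, the displayed inequality also bounds $j/(i+j)$ away from zero. The $j$ states of type 1 have distinct first coordinates. By (11), the periodic orbit satisfies (10) for a set of $(q_1,q_2,q_3)$ of measure at most

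$$(2/j)^3=O(N^{-6/5}).$$

At most two periodic orbits have smallest value $N$. By the Borel–Cantelli lemma, for almost every $(q_1,q_2,q_3)$ only finitely many periodic orbits satisfy (10). All sets involved are Borel, so Fubini's theorem gives the first assertion.

Now fix an initial state. The points of $\mathcal Q$ for which it starts a run with pairwise distinct states form a closed set. Indeed, for each length there are finitely many possible initial segments, and (9) and (10) are closed conditions. This closed set is null, hence nowhere dense. Take the union over all initial states. □

**Proposition 5.2.** *For any $\eta>0$ and $N^*$, an open and dense set of points of $\mathcal Q$ admits a periodic sequence $(R_n,w_n)$, with real $R_n>N^*$ and $w_n\in\{0,1\}$, such that for all $n$ and $j=1,2,3$,*

$$|R_{n+1}-g_{w_n}R_n|<\eta,\qquad\operatorname{dist}\big(q_0^{1-w_n}R_n,\ w_{n+1}-w_n+2\mathbb Z\big)<\eta,\qquad\|q_jR_n\|<\eta.$$

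**Proof.** Openness is clear. For density, consider the points with $g_1=q^i$ and $g_0=q^{-k}$, where $i,k$ are coprime positive integers, $q>1$, and $q,q_0,\dots,q_3$ are algebraically independent. These points are dense in $\mathcal Q$.

Start with $s_0=0$. If $s_n<k$, put $w_n=1$ and $s_{n+1}=s_n+i$. Otherwise put $w_n=0$ and $s_{n+1}=s_n-k$. This is the rotation by $i$ modulo $i+k$, so the $s_n$ are distinct within a period.

For every $\Lambda>0$, the numbers $R_n=\Lambda q^{s_n}$ satisfy $R_{n+1}=g_{w_n}R_n$. Over one period, the numbers $q_0^{1-w_n}q^{s_n}$ and $q_jq^{s_n}$ are distinct monomials, hence linearly independent over $\mathbb Q$. By Kronecker's theorem, the remaining inequalities hold for arbitrarily large $\Lambda$. □

## 6. Consequences for games

### 6.1. Permanence

**Proposition 6.1.** *Let $p\in\mathcal V$. If every run for $\Psi(p)$ is bounded, then every positive forward orbit of (LV) has compact closure in the open orthant. If all runs satisfy $\limsup N_n\le N^*$ for one constant $N^*$, then (LV) is permanent.*

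**Proof.** Only the core has to be bounded away from zero. We treat the two alternatives of Proposition 3.3.

*Case (A).* Eventually $s=1+O(\varepsilon)$, so $\dot D=O(\varepsilon)$ by (3). Integrating the equations of the cycle shows that the time average of each $x_i$ is eventually $\frac13+O(\varepsilon)$. The average of $\rho$ is then $\frac43+O(\varepsilon)$. By Proposition 3.1(i), $a$ cannot remain below $1.1$. So the switch is eventually tracking forever.

From then on, the switch is ready at every passage of large depth, since $\rho$ has exceeded $3.3$ for a long time. Such a passage starts a round of type 0, and $D^+\le g_0D+C_0$. Choose a large $D_1=D_1(p)$ such that $D^+\le D-1$ whenever $D\ge D_1$.

From any state of depth $D\ge D_1$, the next passage is reached in time $O(D)$. Meanwhile the depth changes by less than a factor of two. Hence the depth eventually falls below $2D_1$. Whenever it returns to $2D_1$, it stays below $8D_1$ until it is below $2D_1$ again. Thus $\limsup D\le8D_1$, independently of the orbit.

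*Case (B).* Let $t_n$ be the successive passages and $D_n$ their depths. Lift $\theta$ to $\mathbb R$, and let $k_n$ be the integer nearest to $\theta(t_n)/P$. Put $N_n=k_{n+1}-k_n$ and $w_n=k_n\bmod2$. Then $w_n$ is the type of round $n$.

Proposition 4.2 applies to every stage. Since $P$ is large compared with $C_0$,

$$|N_n-\beta_{w_n}D_n/P|\le0.07,\qquad\text{and}\qquad\|\alpha_jD_n/P\|\le0.07\ \text{ if }w_n=1.$$

Together with (6), these inequalities give (9) and (10). Also $N_n\ge1$, because $D_n\ge P$. So $(N_n,w_n)$ is a run.

A bound on $N_n$ bounds $D_n$, hence the duration of the round, hence all logarithms during it. Both assertions follow. □

### 6.2. Orbits that keep time

**Proposition 6.2.** *For every $D^*$, there is an open and dense set of $p\in\mathcal V$ for which some positive orbit has infinitely many passages of depth greater than $D^*$.*

**Proof.** Take $\Psi(p)$ as in Proposition 5.2, with $\eta$ small and $N^*$ large, and put $\bar D_n=PR_n/\beta_1$. At the $n$th passage $t_n$ of an orbit, define

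$$d_n=D_n-\bar D_n,\qquad e_n=\theta(t_n)-w_nP\in(-P,P],\qquad E_n=3e_n+d_n.$$

Let $R=h_0/4$. We use the retract method of Ważewski [13].

*Initial states.* We parametrize them continuously by $(u_0,E_{-1})$ in the rectangle $\Pi=[-\frac12,\frac12]\times[-R,R]$.

- The clock is on its cycle, with $e_0=3E_{-1}$.
- The cycle has $\xi_1=\frac14$, $\xi_3=\frac34$ and $d_0=E_{-1}$.
- The switch has $(a,b,\xi_c)=(4,16,3)$.
- The monitor has $m=0$, $v=0$ and $u=u_0$.
- The auxiliary species are given by Proposition 2.1(iii), and any logistic species are at equilibrium.

Let $E(t)$ be the function that is affine on each interval $[t_n,t_{n+1}]$, going from $E_{n-1}$ to $E_n$. Passages are transversal, so the times $t_n$ depend continuously on the initial state. We follow the orbit for as long as $(u(t),E(t))$ stays in $\Pi$.

*One round.* Suppose that $|e_n|,|d_n|\le h_0$, and that round $n$ is completed with $|u|\le\frac12$. This round has type $w_n$, and $h=e_n$. We apply (7) and Proposition 4.2, recalling that $g_w$ and $\beta_w$ are close to $1$ and $3$:

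$$d_{n+1}=d_n+3e_n+o(1)=E_n+o(1),\qquad e_{n+1}=e_n+3d_n+8e_n+o(1)=3E_n+o(1).$$

We choose $\varepsilon$ and $\mathcal V$, once and for all, so that both errors are below $R/10$ for all small $\eta$ and large $N^*$. By induction, in every round that the orbit begins before leaving $\Pi$,

$$|e_n|,|d_n|\le h_0,\qquad|E_n-10E_{n-1}|\le0.4R.\tag{13}$$

*The alarm is silent.* Before the orbit leaves $\Pi$, (5) gives $|v|\le0.6$. Proposition 3.2(iii) and (iv) give $\kappa_0=0$ and $\zeta_1\kappa_1=0$; the same holds at the start, by the choice of initial state. Apply §4.2 up to the current time, and use (13) and the choice of $R_n$. Within time $T_1$ of a checkpoint, the phase is within $O(C_0+T_1)$ of $P\mathbb Z$. This is less than $0.01P$. Hence $\kappa=0$ and $\dot u=\lambda u+o(1)$.

*Exit.* At $|u|=\frac12$, the quantity $|u|$ is therefore strictly increasing. Suppose instead that $E(t)=R$ for some $t\in[t_n,t_{n+1})$. If $E_{n-1}<R$, the slope of $E$ is positive. If $E_{n-1}=R$, it is positive by (13). The case $E(t)=-R$ is symmetric.

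So a path that reaches $\partial\Pi$ leaves $\Pi$ at once. Consequently the exit time and the exit point are continuous wherever they are defined. If every path left $\Pi$, the exit point would define a retraction of $\Pi$ onto $\partial\Pi$, which is impossible. Some orbit therefore satisfies (13) for all $n$. Its depths are at least $PN^*/\beta_1-h_0$, and this exceeds $D^*$ for large $N^*$. □

### 6.3. Proof of Theorem 1.1

Let $\mathcal U$ be the set of payoff matrices whose parameter $p$ lies in $\mathcal V$.

(a) This follows from Propositions 5.1 and 6.1.

(b) Intersect the open and dense sets of Proposition 6.2 over $D^*=1,2,\dots$. For $p$ in the intersection, no compact subset of the open orthant eventually contains every positive orbit.

(c) By Propositions 5.1 and 6.1, outside a null and meagre set each interior forward orbit is bounded away from the boundary. Integrating $\frac d{dt}\log(\sigma^k/\sigma^0)$ gives

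$$(A\bar\sigma_t)^k-(A\bar\sigma_t)^0=O(1/t).$$

Any accumulation point $\hat\sigma$ of $\bar\sigma_t$ is thus an interior equilibrium. Since $M$ is invertible, $\hat\sigma$ spans the common kernel of these payoff differences. This gives uniqueness and the rate.

(d) Consider the formal round of type 1 in the proof of Proposition 4.1, with $D=1$ and $\mathbf B=0$. It defines a piecewise linear path $Y$ of logarithms, with $\dot Y=r+M\bar x_S$ during each stage. We have $Y_S=0$ and $Y\le0$, because the strict signs in the table persist near $p^*$. Also $\bar x_S\ge0$, since it is the average along $\Gamma_l^1(p)$. The endpoint of the path is $g_1$ times its starting point.

Concatenate the copies of this path scaled by $g_1^n$, $n\in\mathbb Z$. Since $g_1>1$, this gives a path on $(0,\infty)$ with $Y(0+)=0$. During each stage, play the mixed strategy proportional to $(1,\bar x_S)$, and multiply the duration by $1+\sum_j(\bar x_S)_j$. The cumulative payoff differences relative to strategy $0$ are then exactly $Y$.

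The current strategy is therefore always a best reply to the time average. This average is unchanged when time is multiplied by $g_1$. In logarithmic time it is a periodic solution of (BRD). It is not constant, because its set of best replies changes. □

### 6.4. Three consequences

Let $K\ge K_0$.

(1) *No $G_\delta$ set of matrices, and no set with nowhere dense boundary, agrees with the set of permanent games both up to a null set and up to a meagre set.* If such a set agrees up to a null set, it is dense in $\mathcal U$ by (a). It is then residual in $\mathcal U$, and (b) applies. This covers all open and all semialgebraic conditions.

(2) *Robustly permanent games are not dense among permanent games.* Almost every game in $\mathcal U$ is permanent, but none remains so under all small changes of payoffs. The same holds for the Lotka–Volterra systems in $\mathcal V$.

(3) *The averaging theorem has no converse for topologically generic games.* By (b) and (c), on a residual subset of $\mathcal U$ every interior orbit stays away from the boundary and every interior time average converges to $\hat\sigma$, although (RD) is not permanent.

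## 7. Comments

The averaging property plays two roles. It makes the depth evolve linearly with a bounded error, however long a round lasts. This precision is what lets a limit cycle detect arithmetic properties of the multipliers. It also produces the periodic solution of (BRD) in (d), which exists throughout $\mathcal U$. The condition proposed in [8] therefore cannot tell apart the games in (a) and (b).

The number $K_0$ depends on the approximations in Proposition 2.1. We have not estimated it, and the theorem says nothing about games with few strategies.

In $\mathcal U$, the implication that fails almost everywhere is the one from permanence to global convergence of (BRD). We do not decide whether the reverse implication holds for generic games.
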